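# Optimal Cycles in Free-Pickup In-Line Robotic Cells Have Bounded Degree if and only if There Are at Most Four Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a P-time event graph, every period of a $d$-periodic trajectory is also the period of a 1-periodic one. This fails when the order of events can be chosen, as in a robotic cell, where one robot carries identical parts through $m$ machines on a line. We ask whether the degree $d$ needed for maximal throughput can be bounded in terms of $m$. For cells with arbitrary spacing and no upper bounds on sojourn times (free pickup), we give a complete answer. Degree 1 is known to suffice for $m\le3$. We prove that degree at most 4 suffices for $m=4$, which is tight, and that no bound exists for any $m\ge5$, even with integer data. For $m\ge5$ there is an open set of real data in which almost every cell has no optimal periodic trajectory. For no-wait cells with equally spaced stations, we prove that no bound exists for any $m\ge189$, contrary to a conjecture of Agnetis, and that fixing the degree $d$ can cost a factor of order $m/d$.

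## I. Introduction

P-time event graphs (P-TEGs) describe cyclic processes with time windows once the order of the operations on each resource has been decided. Zorzenon, Komenda and Raisch [1] proved that a P-TEG has a consistent $d$-periodic trajectory of period $\lambda$ exactly when it has a 1-periodic one. They proposed safe P-time Petri nets, in which the order can be chosen, as the next class to study. Cycle times for a prescribed periodic order are computed in [2]. The present paper asks how long the period of the *best* order has to be.

The classical setting for this question is the robotic cell, which is also the standard model of single-hoist electroplating lines. A schedule that repeats after $d$ parts is said to have *degree* $d$. Let $K_m$ be the least $K$ such that every free-pickup cell with $m$ machines has an optimal schedule of degree at most $K$, with $K_m=\infty$ if there is no such $K$.

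Sethi et al. [3] conjectured that degree 1 always suffices. The best schedule of degree 1 can be found in polynomial time [4], and the conjecture holds for $m\le3$ [3], [5]. Brauner and Finke disproved it for $m=4$ [6], and one of their examples needs degree 4 (see [7]). For rational data, an optimal periodic schedule always exists [8], but the resulting bound on its degree depends on the data. The problem of bounding the degree is raised in [7], [8]. To our knowledge, the finiteness of $K_m$ had not been decided for any $m\ge4$. We complete the table:

| $m$ | $1,2,3$ | $4$ | $\ge5$ |
|---|---|---|---|
| $K_m$ | $1$ | $4$ | $\infty$ |

The inequality $K_4\le4$ is Theorem III.2, and holds for all real data. For $m\ge5$, Theorem IV.1 gives the best cycle time of every degree on a set of unequally spaced cells with non-empty interior. On this set, degree $d$ is optimal exactly when $d\varphi$ is an integer, where $\varphi$ is an explicit function of the data that takes every value in $(0,1)$.

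The construction separates the two bottleneck machines of the example of Brauner and Finke, and shares a delay between them according to a Sturmian sequence. Such sequences were already known to be optimal for two processes sharing a resource [9] and for heaps of pieces [10], [11]. Our contribution here is to force irrational frequencies in a robotic cell, against all possible orders of the moves.

For no-wait cells, Agnetis [12] solved the cases $m=2,3$ and conjectured that degree at most $m-1$ always suffices. This has been confirmed in several cases with equal processing times [13], [14]. Theorem V.2 shows that no function of $m$ suffices, even with equal spacing. Theorem V.3 shows that fixing the degree in such cells can cost a factor of order $m/d$, whereas with free pickup degree 1 is always within a factor 2 of the optimum [4].

Section II defines the model. Sections III and IV treat free-pickup cells with four and with at least five machines. Section V treats no-wait cells, and Section VI lists what remains open.

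### Notation

We write $\mathbb N$ and $\mathbb N_0$ for the positive and the non-negative integers, $\{z\}=z-\lfloor z\rfloor$, and $\bar u=1-u$ for $u\in\{0,1\}$. In a word, $i^u$ is the letter $i$ if $u=1$ and is empty if $u=0$.

## II. Robotic cells

### A. General description

A *cell* has stations $0,\dots,m+1$, placed in this order on a line. Station $0$ supplies parts, station $m+1$ collects them, and the others are machines holding one part each. The robot needs time $\delta_i>0$ to travel between stations $i$ and $i+1$, and travel times add along the line. *Move* $i\in\{0,\dots,m\}$ carries a part from station $i$ to station $i+1$. It lasts $\delta_i+e_i$, where $e_i\ge0$ accounts for unloading and loading. Machine $i$ has processing time $p_i\ge0$.

**Definition II.1.** Let $x_i(k)$ be the start time of move $i$ of part $k\in\mathbb N_0$. The trajectory $x$ is *consistent* if:

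1. for $1\le i\le m$, the sojourn time $x_i(k)-x_{i-1}(k)-\delta_{i-1}-e_{i-1}$ is at least $p_i$ (*free pickup*), or exactly $p_i$ (*no-wait*);
2. for $1\le i\le m$, $x_i(k)<x_{i-1}(k+1)$;
3. of any two moves, one *precedes* the other, meaning that the robot can finish the first and travel to the origin of the second in time.

All trajectories below are consistent, and pickup is free except in Section V. The *cycle time* of $x$ is $\liminf_k x_i(k)/k$. It does not depend on $i$, since $x_0(k)\le x_i(k)\le x_0(k+i)$. A trajectory is *$d$-periodic*, or of *degree* $d$, if $x_i(k+d)=x_i(k)+d\lambda$ for some $\lambda$ and all $i,k$.

Let $\lambda^*$ be the infimum of all cycle times, and $\lambda_d$ the infimum over $d$-periodic trajectories. A trajectory is *optimal* if its cycle time is $\lambda^*$.

A cell can be drawn as a safe P-time Petri net whose only conflicts concern the token of the robot. Fixing a periodic order of the moves turns it into a P-TEG. By [1], any gain from a larger degree must therefore come from the order.

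### B. Dynamics

Put $f_i=2\delta_i$ and $y_i(k)=x_i(k)-(\delta_0+\dots+\delta_{i-1})$. Condition 1 becomes

$$y_i(k)\ge y_{i-1}(k)+e_{i-1}+p_i,\tag{1}$$

with equality in no-wait cells. Move $i$ of part $k$ precedes move $j$ of part $k'$ if and only if

$$y_j(k')\ge y_i(k)+e_i+(f_j+\dots+f_i),\tag{2}$$

where the sum is empty for $j>i$. From now on, times refer to $y$, so that move $i$ lasts $e_i$. The interval between consecutive moves $i$ and $j$ is called a *transfer*, and we say that it *contains* the terms $f_j,\dots,f_i$.

Listing the moves in order gives a word in which the letters $i-1$ and $i$ alternate, for every $i$. Conversely, take a bi-infinite word with this property. Suppose it is timed so that (2) holds for consecutive letters, and (1) holds between each letter $i-1$ and the next letter $i$. Then (2) holds for all pairs by the triangle inequality. Numbering the parts and dropping those of negative index gives a trajectory.

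**Proposition II.1.** Let $h_i=p_i+e_{i-1}+e_i+f_{i-1}+f_i$.

(a) $\lambda^*\ge h_i$ for $1\le i\le m$.

(b) $\lambda^*=\inf_d\lambda_d$.

(c) Reversing the lists $(\delta_i)$, $(e_i)$, $(p_i)$ changes neither $\lambda^*$ nor the set of cycle times of $d$-periodic trajectories.

*Proof.* (a) Move $i$ of part $k$ precedes move $i-1$ of part $k+1$. Adding (2) and (1) gives $y_i(k+1)-y_i(k)\ge h_i$.

(b) Clearly $\lambda^*\le\lambda_d$. Conversely, run the first $d$ parts of any trajectory, return to station 0, and repeat. This gives $d\lambda_d\le x_m(d-1)+O(1)$.

(c) Extend a periodic trajectory to all $k\in\mathbb Z$, reverse time, and rename move $i$ as $m-i$. This preserves (1), (2) and alternation. The claim on $\lambda^*$ follows from (b). ∎

## III. Cells with four machines

### A. Rounds

Let $m=4$. A *round* runs from the end of a move 2 to the start of the next move 2. The *state* at a move 2 is $(u,v)\in\{0,1\}^2$, where $u$ and $v$ count the parts on machines 1 and 4. By alternation, the word of a round from $(u,v)$ to $(u',v')$ is a shuffle of

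$$\text{the left word } 0^{\bar u}\,1\,0^{u'}\qquad\text{and the right word } 4^{v}\,3\,4^{\bar v'}.$$

A 0 that comes after the 1 is called *late*. The two concatenations of these words are called *left-first* and *right-first*.

An *isolated round* is such a shuffle, placed between two moves 2 and timed to satisfy all constraints (1) and (2) among these moves. When isolated rounds are concatenated, only the *spanning constraints* remain to be checked. These are the instances of (1) for a part that stays on machine 1 or 4 during a move 2. Define

$$\begin{aligned}
a&=e_1+f_1+f_2, & A&=e_0+f_0+f_1, & \alpha&=e_0+f_0+\min(p_1,f_1),\\
b&=e_3+f_2+f_3, & B&=e_4+f_3+f_4, & \beta&=e_4+f_4+\min(p_4,f_3).
\end{aligned}$$

**Lemma III.1.** For given states $(u,v)$ and $(u',v')$, put

$$\begin{aligned}
L&=a+p_2+\alpha\bar u,\qquad R=b+p_3+\beta\bar v',\\
U&=a+b+\alpha\bar u+\beta\bar v'+Au'+Bv,\\
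V&=a+b+\alpha\bar u+\beta\bar v'+\max(p_2,Au')+\max(p_3,Bv)-f_2 .
\end{aligned}$$

(a) The duration $\tau$ of every isolated round between these states satisfies $\tau\ge\max(L,R,\min(U,V))$. If a late 0 comes after move 3, then $\tau\ge R+A$.

(b) Suppose that $u=1$ or $p_1\le f_1$, and that $v'=1$ or $p_4\le f_3$. Then the left-first word can be executed as an isolated round in time $\max(L,R,U)$, and the right-first word in time $V$.

*Proof.* (a) We assign disjoint portions of the round to its moves.

- Each move 0 receives $e_0$ and the term $f_0$ of the preceding transfer. If it is directly followed by move 1, it also receives the time between the two, which is at least $p_1$. Otherwise it receives the term $f_1$ of the preceding transfer.
- Move 1 receives $e_1$ and a term $f_1$. This term is taken from the transfer before move 1 or, if move 1 directly follows a 0, from the transfer before that 0.

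Thus every 0 receives at least $\alpha$, and a late 0 receives $A$. Moves 4 and 3 are treated symmetrically, using the transfers that follow them.

No term $f_2$ has been assigned. One lies in the transfer before the first letter of the left word, and one in the transfer after the last letter of the right word. These transfers are distinct unless the word is right-first.

The portions before the end of move 1, together with the first $f_2$, total at least $a+\alpha\bar u$. At least $p_2$ more time passes before the round ends, so $\tau\ge L$. Symmetrically, $\tau\ge R$. A late 0 after move 3 adds its own portion $A$ to the latter bound.

If the word is not right-first, all portions and the two terms $f_2$ total at least $U$. If it is right-first, cut the round at the start of move 3 and at the end of move 1. The three pieces last at least $\max(p_3,Bv)$, $a+b+\alpha\bar u+\beta\bar v'-f_2$ and $\max(p_2,Au')$. Hence $\tau\ge V$.

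(b) Start every move as early as possible. In the right-first word, the three pieces then have exactly the durations just listed. In the left-first word, move 1 ends at $a+\alpha\bar u$, and move 3 starts at $\max(p_3,\ a+\alpha\bar u+Au'+Bv)$. The robot is ready for move 2 after a further time $b+\beta\bar v'$, and the part on machine 2 is ready at time $L$. ∎

### B. The bound on the degree

**Theorem III.2.** Every free-pickup cell with four machines has an optimal trajectory of degree at most 4.

*Proof.* Put $\mu=\lambda^*-e_2$. Consider the complete directed graph, with loops, on the four states. Give each arc the duration of a shortest isolated round as its weight. Every trajectory traces an infinite walk in this graph, and its rounds last at least the corresponding weights. Hence there is an elementary circuit $Z$ of mean weight at most $\mu$.

The circuit $Z$ has at most four arcs. It therefore suffices either to find an optimal 1-periodic trajectory, or to choose shortest rounds along $Z$ that satisfy the spanning constraints.

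By (2), a part that stays on machine 1 during a move 2 stays there for at least $f_1+f_2$. For machine 4 the bound is $f_2+f_3$. This settles the case $p_1\le f_1$, $p_4\le f_3$. By Proposition II.1(c), we may now assume $p_1>f_1$, so that $\alpha=A$. We also assume that no 1-periodic trajectory is optimal.

*Step 1: corrected durations.* For an isolated round from $(u,v)$ to $(u',v')$, define

$$\tilde\tau=\tau-A(u'-u)-\beta(v-v').$$

The corrections cancel along $Z$, so the mean of $\tilde\tau$ over shortest rounds along $Z$ is at most $\mu$. Let $U_v$ and $V_v$ be the values of $U$ and $V$ for the loop at $(1,v)$:

$$U_v=a+b+A+\beta\bar v+Bv,\qquad V_v=a+b+\beta\bar v+\max(p_2,A)+\max(p_3,Bv)-f_2 .$$

Put also $C=b+p_3+\beta$. Since $A\bar u'+\max(p_2,Au')\ge\max(p_2,A)$, Lemma III.1(a) gives

$$\tilde\tau\ge\min(U_v,V_v),\tag{3}$$

$$\tilde\tau\ge C-A(u'-u)\qquad\text{if } v=0.\tag{4}$$

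If a late 0 comes after move 3, then $A$ can be added to the right-hand side of (4).

*Step 2: the loops.* Take the left-first or the right-first word for the loop at $(1,v)$, and suppose that it can be executed within time $\mu$. We can leave no idle time inside the pair $10$, nor inside the pair $43$ if $v=1$, and extend the round to length $\mu$ by waiting at its end. When this round is repeated, the spanning constraints read $\lambda^*\ge h_1$ and, if $v=1$, $\lambda^*\ge h_4$. They hold by Proposition II.1(a), so we obtain an optimal 1-periodic trajectory. By assumption, all these words therefore need time greater than $\mu$.

Proposition II.1(a) also gives $\mu\ge a+p_2$ and $\mu\ge b+p_3$. Lemma III.1(b) thus yields $U_1,V_1>\mu$, and also $V_0>\mu$ if $p_4\le f_3$. If $p_4>f_3$, then $\beta=B$ and $V_0\ge V_1>\mu$.

Some round along $Z$ has $\tilde\tau\le\mu$, so (3) forces $U_0\le\mu$. Hence $B-\beta=U_1-U_0>0$, that is, $p_4<f_3$. In particular, the spanning constraints of machine 4 always hold. Lemma III.1(b) now applies to the left-first loop at $(1,0)$ and gives $C>\mu$. Altogether,

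$$U_0\le\mu<\min(U_1,V_1,C).\tag{5}$$

*Step 3: the shape of $Z$.* Fix a shortest round for each arc of $Z$. By (3)–(5), a round has $\tilde\tau>\mu$ unless $u=v=0$, $u'=1$, and its late 0 precedes move 3. Call such a round *special*. Its word is $0\,1\,0\,3\,4^{\bar v'}$.

Special rounds leave the state $(0,0)$, and $Z$ is elementary. Thus $Z$ has exactly one special round, and that round satisfies $\tilde\tau\le\mu$. Adding the times along its word gives

$$\tau\ge a+(e_0+f_0+p_1)+A+b+\beta\bar v',$$

that is, $\tilde\tau\ge U_0+p_1-f_1$. By (5),

$$p_1-f_1\le\mu-U_0<B-\beta\le f_3.\tag{6}$$

By (4) and (5), the special round has $\tilde\tau>\mu-A$, while a round from $(1,0)$ to a state with $u'=0$ has $\tilde\tau>\mu+A$. The circuit $Z$ cannot contain a round of the latter kind, since its mean would then exceed $\mu$. So if $(1,0)$ lies on $Z$, its successor is $(1,1)$.

The special round enters $(1,0)$ or $(1,1)$, and each state of $Z$ has a single predecessor. It follows that the only arcs of $Z$ entering a state with $u'=1$ are the special one and, possibly, $(1,0)\to(1,1)$.

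*Step 4: the spanning constraints of machine 1.* For the arc $(1,0)\to(1,1)$, choose the left-first word $103$. It is shortest by Lemma III.1, since here $U=U_0-\beta<C-\beta=R$.

Now every late 0 along $Z$ is followed by a move 3 before the next move 1. By (2) and (6), the part loaded by that 0 stays on machine 1 for at least $f_1+f_2+f_3>p_1$. All spanning constraints therefore hold. ∎

*Remark 1.* Deleting move 0 and setting $A=\alpha=0$ recovers the known result $K_3=1$. Indeed, (3)–(5) then give $\tilde\tau>\mu$ for every round, a contradiction.

### C. Example

The following instance is due to Brauner and Finke (see [7]). We verify it for completeness. Let $\delta_i=1$, $e_i=0$ and $p=(0,10,10,0)$. The spanning constraints hold automatically, and by Lemma III.1 the arc weights are

$$\max(14+2\bar u,\ 14+2\bar v',\ 8+2\bar u+2\bar v'+4u'+4v).$$

The circuit $(1,1)\to(0,1)\to(0,0)\to(1,0)\to(1,1)$ has weights $14,16,16,14$, so $\lambda_4\le15$.

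Call a round *light* if $u=v'=1$. All other rounds last at least 16. In a period of degree $d\le3$ and cycle time at most 15, at least half of the rounds would be light, so at most one would not be. If all are light, every state is $(1,1)$ and every round lasts at least 16. If exactly one is not light, it has $v=u'=1$ and lasts at least 18, so the cycle time is at least $14+4/d>15$. Hence no degree below 4 is optimal, and $K_4=4$.

## IV. Cells with at least five machines

We make machines $2$ and $m-1$ the bottlenecks, and the distances $\delta_1$ and $\delta_{m-1}$ long. The robot has time for only three long round trips per part. It can save the fourth by executing moves $0,1$ consecutively, which slightly delays machine 2. It can also save it by executing moves $m-1,m$ consecutively, which slightly delays machine $m-1$. For $m\ge5$ the two bottlenecks share no move, and the delays can be divided between them in any proportion.

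Let $\sigma>0$ be the sum of the *small* parameters: all $e_i$, all $f_i$ with $i\notin\{1,m-1\}$, and all $p_i$ with $i\notin\{2,m-1\}$. In this section,

$$\alpha=e_0+f_0+p_1,\qquad \beta=e_m+f_m+p_m,\qquad \varphi=\frac{h_{m-1}-h_2+\beta}{\alpha+\beta}.$$

The number $\varphi$ is the unique minimizer of

$$g(z)=\max\bigl(h_2+\alpha z,\ h_{m-1}+\beta(1-z)\bigr).$$

**Theorem IV.1.** Consider a free-pickup cell with $m\ge5$ such that

$$f_1,f_{m-1}\in[20\sigma,21\sigma],\qquad h_2,h_{m-1}\in[70\sigma,78\sigma],\qquad 0<\varphi<1.\tag{7}$$

Then an optimal trajectory exists, and

$$\lambda^*=g(\varphi),\qquad \lambda_d=\min_{j\in\{0,\dots,d\}}g(j/d)\quad\text{for all } d\in\mathbb N.$$

An optimal $d$-periodic trajectory exists if and only if $d\varphi\in\mathbb Z$.

*Proof.* Rescale time so that $\sigma=1$. Then $\alpha+\beta\le1$.

*Lower bound.* Take any trajectory. Let $l_k=1$ if move 0 of part $k$ is directly followed by move 1, and $l_k=0$ otherwise. Define $r_k$ in the same way for moves $m-1$ and $m$. We claim that

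$$y_2(k+1)-y_2(k)\ge h_2+\alpha l_{k+1},\qquad y_{m-1}(k+1)-y_{m-1}(k)\ge h_{m-1}+\beta r_k.\tag{8}$$

If $l_{k+1}=0$, the first inequality was shown in Proposition II.1(a). If $l_{k+1}=1$, then move 2 of part $k$ precedes move 0 of part $k+1$. Apply (2) to this pair, and (1) to machines 1 and 2. The second inequality is symmetric.

Let $n_k$ count the terms $f_1$ and $f_{m-1}$ in the transfers between the moves 2 of parts $k$ and $k+1$. Then

$$y_2(k+1)-y_2(k)\ge h_2+\alpha(l_{k+1}+n_k-3).\tag{9}$$

For $n_k\le3$ this follows from (8). For $n_k\ge4$, the left-hand side is at least $20n_k\ge78+(n_k-2)$, which suffices.

A term $f_1$ occurs in the transfer before every move 0 except the first, and before every move 1 that does not directly follow a 0. A term $f_{m-1}$ occurs in the transfer after every move $m$, and after every move $m-1$ that is not directly followed by $m$. So each part $k\ge1$ accounts for $4-l_k-r_k$ terms of its own.

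For $2\le k\le K-m+2$, these terms lie between the moves 2 of parts $0$ and $K$. Therefore

$$\sum_{k<K}n_k\ge\sum_{k<K}(4-l_k-r_k)-O(1).$$

Put $z_K=\frac1K\sum_{k<K}(1-r_k)$. Summing (9) and the second inequality of (8) gives

$$y_2(K)\ge K(h_2+\alpha z_K)-O(1),\qquad y_{m-1}(K)\ge K\bigl(h_{m-1}+\beta(1-z_K)\bigr)-O(1).$$

Since $y_{m-1}(K)\ge y_2(K)$, we obtain $y_{m-1}(K)\ge Kg(z_K)-O(1)$. The cycle time is thus at least $g(\varphi)$. If the trajectory is $d$-periodic, then $(r_k)$ is eventually $d$-periodic. In that case $z_K$ tends to some $j/d$, and the cycle time is at least $g(j/d)$.

*Upper bound.* Let $z\in[0,1]$ and $\lambda=g(z)\ge70$. We construct a trajectory of cycle time $\lambda$ that is $d$-periodic whenever $dz\in\mathbb Z$. Together with the lower bound, this proves all the claims. Increasing $p_2$ or $p_{m-1}$ only strengthens the constraints, so we may assume

$$\lambda=h_2+\alpha z=h_{m-1}+\beta(1-z).$$

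For $k\in\mathbb Z$, now define

$$l_k=\lfloor(k+1)z\rfloor-\lfloor kz\rfloor,\qquad r_k=1-l_{k+1},$$

$$s_k=k\lambda+\beta\{(k+1)z\},\qquad t_k=k\lambda+25-\alpha\{kz\}.$$

These numbers satisfy

$$s_{k+1}-s_k=h_{m-1}+\beta r_k,\qquad t_{k+1}-t_k=h_2+\alpha l_k.\tag{10}$$

Let $c_k$ be the letter $0$ if $r_k=1$, and the letter $m$ otherwise. Consider the word $\cdots S_kT_kS_{k+1}T_{k+1}\cdots$, where

$$S_k=(m-1)\;m^{r_k}\;(m-2)\cdots3,\qquad T_k=2\;0^{l_k}\;1\;c_k .$$

Here $(m-2)\cdots3$ is a decreasing run, which is the single letter 3 when $m=5$. The letters $m-1,\dots,1$ repeat cyclically. There is exactly one $m$ between successive letters $m-1$, and exactly $r_k+l_{k+1}=1$ letter 0 between successive letters 1. So the word has the alternation property.

Start $S_k$ at time $s_k$ and $T_k$ at time $t_k$. Inside each block, use the shortest transfers allowed by (2), except for a wait of $p_1$ inside the pair $0\,1$ and a wait of $p_m$ inside the pair $(m-1)\,m$.

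Count the time of each block, including the transfer to the next one. Each small parameter is used at most twice. The block $S_k$ uses one long term and needs time at most $21+2=23$, while $t_k-s_k\ge24$. The block $T_k$ uses two long terms and needs time at most $42+2=44$, while $s_{k+1}-t_k\ge\lambda-25\ge45$. Hence (2) holds.

It remains to check (1). By (10), move $m-2$ of $S_k$ ends at $s_{k+1}-p_{m-1}$, and move 1 of $T_k$ ends at $t_{k+1}-p_2$. Thus (1) holds with equality on the two bottlenecks. Every other sojourn is either one of the prescribed waits, or includes a transfer containing $f_1$ or $f_{m-1}$. In the latter case it lasts at least 20, while the processing time is at most 1.

Finally, if $dz\in\mathbb Z$, replacing $k$ by $k+d$ shifts the timed word by $d\lambda$. ∎

**Corollary IV.2.** For every $m\ge5$, $K_m=\infty$, even if only integer data are allowed. Moreover, there is a non-empty open set of data in which almost every free-pickup cell has no optimal periodic trajectory.

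*Proof.* Choose positive rational values for the small parameters. Take $f_1=f_{m-1}=20.5\sigma$, and choose $p_2$ so that $h_2=74\sigma$. By varying $p_{m-1}$ we obtain every $\varphi\in(0,1)$, with all inequalities in (7) strict.

For $\varphi=1/D$ with $D\ge2$, the data are rational and can be scaled to integers, and every optimal degree is a multiple of $D$. The set defined by (7) has non-empty interior. On it, $\varphi$ is irrational almost everywhere, because $\varphi$ is a non-constant affine function of $p_{m-1}$. ∎

*Remark 2.* All sojourn times in the constructed trajectories are below $160\sigma$. Theorem IV.1 therefore remains valid with finite time windows whose upper bounds are at least $160\sigma$.

### A. Example

Let $m=5$, $e_i=0$, $\varphi\in(0,1)$, and

$$\delta=(1,80,1,1,80,1),\qquad p=(0,\ 400,\ 0,\ 398+4\varphi,\ 0).$$

Then $\sigma=8$, $\alpha=\beta=2$, $h_2=562$ and $h_4=560+4\varphi$, so $\lambda^*=562+2\varphi$. The least optimal degree is 2 for $p_4=400$, and 400 for $p_4=400.01$. For $p_4=398+2\sqrt2$, no periodic trajectory is optimal.

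## V. No-wait cells

In this section, cells are no-wait and *uniform*, meaning that $f_i=f$ and $e_i=0$ for all $i$. Put $P_i=p_1+\dots+p_i$ and $T=\max_ip_i+2f$. A trajectory has the form $y_i(k)=t_k+P_i$.

By (2), it is consistent if and only if $t_{k+1}-t_k\ge T$ for all $k$, and no difference $t_{k'}-t_k$ lies in

$$F=\bigcup_{0\le i<j\le m}\bigl(P_j-P_i,\ P_j-P_i+(j-i+1)f\bigr).$$

This is the classical description by prohibited intervals [15]. Each segment of consecutive machines $i+1,\dots,j$ contributes one interval, and $F\subseteq(0,mT)$.

### A. Unbounded degree

**Lemma V.1.** Let $W>0$, and let $(r_s,a_s,\ell_s)\in\mathbb N\times\mathbb R\times\mathbb N$ be finitely many triples. Suppose that each $n_s=4\ell_s-1$ is larger than $r_s$ and coprime to it. For every $m\ge1+4\sum_s\ell_s$, there is a uniform no-wait cell with $m$ machines such that, for all $r\in\mathbb N$ and $v\in[0,rW]$,

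$$rT+v\in F\iff r=r_s\text{ and }v\in(a_s,a_s+\ell_s)\text{ for some }s.$$

If the $a_s$ are rational, the data can be chosen rational.

*Proof.* Take $f=1/4$, $Q=\prod_sn_s$, and a large integer $T$. A *spacer* is a machine with processing time $T/(mQ)$. The cell begins with a machine of processing time $T-1/2$. For each $s$, append a spacer and then a block of $n_s$ machines, each of processing time $(r_sT+a_s)/n_s$. Fill the remaining positions with spacers. For large $T$, all processing times are positive and the first is the largest, in agreement with the definition of $T$.

The interval of a segment lies within $O(1)$ of $\kappa T$, where $\kappa\le m$ does not depend on $T$. If the segment contains a spacer, it contains fewer than $m$ of them, so $Q\kappa\notin\mathbb Z$. If it is a proper part of a block, then $\kappa\notin\mathbb Z$ by coprimality. For large $T$, such intervals miss all the sets $[rT,rT+rW]$.

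The first machine alone gives $(T-1/2,T)$, which also misses these sets. The remaining segments are the whole blocks, which give the intervals $(r_sT+a_s,\ r_sT+a_s+\ell_s)$. ∎

**Theorem V.2.** For every $m\ge189$ and $\theta\in(0,1)$, there is a uniform no-wait cell with $m$ machines in which an optimal trajectory exists, and every optimal $d$-periodic trajectory satisfies $4\mid d$ and $d\theta/4\in\mathbb Z$. The data are rational if $\theta$ is. In particular, the optimal degree is unbounded for each such $m$.

*Proof.* Apply Lemma V.1 with $W=12$ to the following intervals $(a_s,a_s+\ell_s)$. Their lengths add up to 47, and $1+4\cdot47=189$.

| $r_s$ | intervals | $n_s$ |
|---|---|---|
| 1 | $(1,2)$, $(3,6)$, $(7,8)$, $(9,12)$ | 3 or 11 |
| 2 | $(\theta-1,\theta+2)$, $(\theta+2,\theta+3)$, $(\theta+3,\theta+4)$, $(4,7)$, $(7,11)$, $(11,15)$, $(15,19)$ | 3, 11 or 15 |
| 3 | $(1,9)$, $(12,15)$, $(18,26)$ | 11 or 31 |

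For a trajectory, put $v_k=t_{k+1}-t_k-T\ge0$, and call $v_k$ *large* if $v_k\ge12$. By the first row, every other term lies in $[c,c+1]$ for some *type* $c\in\{0,2,8,6\}$.

By the second row, two consecutive non-large terms have sum $\theta+2$, $\theta+3$, $11$, $15$ or $7$. None of these is an even integer, so the sum determines the two types. They are $\{0,2\}$ in the first two cases, and $\{2,8\}$, $\{8,6\}$, $\{6,0\}$ in the others.

Three consecutive terms of types $c,c',c$ would then have their sum in $(2,8]\cup[13,14]\cup[19,24]$, which the third row forbids. So every run of non-large terms follows the cycle of types $0,2,8,6$ in one fixed direction.

Split such a run into pairs of types $\{2,8\}$ and $\{6,0\}$, completing the pairs at its ends if necessary. The pair sums alternate between 11 and 7. Normalize the partial sums of $v_k-9/2$ to be 0 before each pair $\{2,8\}$. They are then 2 after such a pair, and they lie in $[-5/2,-3/2]\cup[7/2,9/2]$ in the middle of any pair. Hence a run of $n$ non-large terms has sum at least $9n/2-7$.

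A large term exceeds $9/2$ by at least $15/2$. Consequently,

$$\sum_{k<K}v_k\ \ge\ \tfrac92K-7+\tfrac12\,\#\{k<K: v_k\text{ is large}\}.\tag{11}$$

Now let $w_j=\{-j\theta\}$, and let $(v_k)$ be the concatenation of the quadruples

$$(w_j,\ 3-w_{j+1},\ 8+w_{j+1},\ 7-w_{j+1}),\qquad j\in\mathbb N_0 .$$

The terms avoid the intervals of the first row. Sums of two consecutive terms take the five permitted values. Sums of three lie in $[9,10]\cup[11,12]\cup[15,16]\cup[17,18]$. By Lemma V.1, this sequence defines a trajectory. Its cycle time is $T+9/2$, which is optimal by (11).

By (11), an optimal $d$-periodic trajectory has no large terms, so $4\mid d$. Read its terms in the direction $0,2,8,6$. The prescribed pair sums show that successive terms $w,w'$ of type 0 satisfy $w'\equiv w-\theta\pmod1$. Periodicity gives $d\theta/4\in\mathbb Z$. ∎

### B. The cost of fixing the degree

**Theorem V.3.** Every uniform no-wait cell satisfies $\lambda_d\le\bigl(1+\frac{m-1}{d}\bigr)\lambda^*$. For every $m=4N$ with $N\ge2$, there is such a cell with $\lambda_d\ge\frac{m}{32d}\lambda^*$ for all $d$.

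*Proof.* For any $\varepsilon>0$, some trajectory has $d$ consecutive parts with $t_{k+d-1}-t_k\le(d-1)(\lambda^*+\varepsilon)$. Repeat this batch, leaving time $mT$ between the last entry of one batch and the first entry of the next. The result is consistent because $F\subseteq(0,mT)$. Since $T\le\lambda^*$, the first claim follows.

For the second claim, take $f=1$, with $2N$ machines of processing time $N^2$ followed by $2N$ machines of processing time $N^2+N$. Then $T=N^2+N+2\le2N^2$. A segment of $r$ machines, $j$ of them of the second kind, prohibits

$$(rN^2+jN,\ rN^2+jN+r+1)\subseteq(rN^2,\ rT).$$

For $N\le r<2N$, all values $j=0,\dots,r$ occur, and these intervals cover $(rN^2,(r+1)N^2]$. Thus $F\supseteq(N^3,2N^3]$. In a $d$-periodic trajectory of cycle time $\lambda$, all multiples of $d\lambda$ avoid $F$. Hence $\lambda_d\ge2N^3/d$.

On the other hand, $sT\in F$ with $s\in\mathbb N$ requires a segment with $r\ge s+1$ and $rN^2<sT$. This implies $N^2<s(N+2)$, which is impossible for $s\le N-2$. So a batch of $N-1$ parts can enter at intervals $T$. Repeating it as above gives

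$$\lambda^*\le\frac{(5N-2)T}{N-1}\le8T\le16N^2.$$

Therefore $\lambda_d/\lambda^*\ge N/(8d)=m/(32d)$. ∎

## VI. Conclusions

For in-line free-pickup cells with arbitrary spacing, optimal throughput can be found by examining a fixed finite list of cycles exactly when $m\le4$. For four machines, the cycles of degree at most 4 form such a list. From five machines on, optimal periodic trajectories are absent on a set of data of positive measure. In particular, the reduction to degree 1 that holds for P-TEGs cannot be replaced, for safe P-time Petri nets, by a reduction to degrees bounded in terms of the untimed net.

Two cases are not settled here. The cells of Theorem IV.1 are unequally spaced, and we do not know whether the degree is bounded for equally spaced free-pickup cells with $m\ge5$. For uniform no-wait cells, we have not tried to minimize the number 189, and the least number of machines with unbounded degree remains unknown.
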